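# Primal-dual interior point algorithms over symmetric cones: short steps with arbitrary scalings, long steps without a condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmieta and Alizadeh bounded the iteration complexity of feasible path-following algorithms over a symmetric cone of rank $r$, assuming that the scalings are commutative and that an associated condition number is bounded. For the short-step algorithm we remove both assumptions. If the Frobenius neighborhood has radius $\gamma<8/\sqrt{82}\approx0.883$ and the centering parameter is $(1+\delta/\sqrt r)^{-1}$ with fixed $0<\delta\le2.2$, then every sequence of Monteiro-Zhang directions gives an $O(\sqrt r\log\epsilon^{-1})$ bound. This holds over every symmetric cone, including the exceptional one, and answers their question about the $XS+SX$ method. As $\gamma\to0$ the admissible range of $\delta$ grows to $(0,2\sqrt2)$, which is best possible on nonpolyhedral cones if each step must stay in the neighborhood along its whole length. For the commutative class we remove the condition number from all three of their bounds. In particular, the long-step algorithm with fixed parameters takes $O(r\log\epsilon^{-1})$ iterations for every commutative scaling.

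## 1. Introduction

This paper determines how the complexity of the classical primal-dual path-following algorithms depends on the scaling used in the Newton system. We consider the pair

$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty: A^*y+s=c,\ s\in\mathcal K\},\tag{1}$$

where $\mathcal K$ is a symmetric cone of rank $r$, that is, the cone of squares of a Euclidean Jordan algebra.

Each invertible element $p$ of the algebra gives a way of writing the complementarity condition, and hence a Newton direction. These directions form the Monteiro-Zhang family [Mon97, Zha98]. It contains the $XS+SX$ direction of Alizadeh, Haeberly and Overton [AHO98], for which $p$ is the identity. Its *commutative class* [MZ98] contains the Nesterov-Todd (NT) direction [NT97] and the $XS$ and $SX$ directions, but in general not the $XS+SX$ direction.

Schmieta and Alizadeh [SA03, Theorem 37] analyzed the commutative class over all symmetric cones. They proved the bound $O(\kappa\sqrt r\log\epsilon^{-1})$ for the short-step algorithm, and $O(\kappa r\log\epsilon^{-1})$ for the semi-long- and long-step algorithms. Here $\kappa^2$ bounds the condition number of an operator determined by the scaled iterates. It equals one for the NT direction, but it is unbounded over the class. For the $XS$ and $SX$ directions their long-step bound is $O(r^{1.5}\log\epsilon^{-1})$, as in semidefinite programming [Mon97, MZ98]. Muramatsu [Mur02] proved polynomial semi-long- and long-step bounds for a subclass containing these three directions.

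A different line of work, begun by Ai and Zhang [AZ05], changes the right-hand side of the Newton system. It attains $O(\sqrt r\log\epsilon^{-1})$ in wide neighborhoods with the NT scaling; for general commutative scalings its bounds again contain a condition number [LT10, SMZ17]. We keep the classical right-hand side throughout.

For the full family, Monteiro [Mon98] proved polynomiality of the short-step algorithm in semidefinite programming, with full steps and sufficiently small parameters. Monteiro and Tsuchiya [MT00] treated second-order cones. Schmieta and Alizadeh [SA01] treated all Jordan algebras that are derived from associative algebras, which leaves out the exceptional Albert algebra. In [SA03, §4] they asked whether the $XS+SX$ method can be proved polynomial without such a representation. We know of no earlier answer.

We prove the following for every symmetric cone. The starting point is assumed to be feasible and in the chosen neighborhood. We denote the radius of the neighborhood by $\gamma$ and write the centering parameter as $\sigma=(1+\delta/\sqrt r)^{-1}$.

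1. *Arbitrary scalings* (Theorem 12(a)). Fix $\gamma<8/\sqrt{82}$ and $\delta<\delta_0(\gamma)$, where $\delta_0$ is explicit, exceeds $2.2$, and tends to $2\sqrt2$ as $\gamma\to0$. Then the short-step algorithm takes $O(\sqrt r\log\epsilon^{-1})$ iterations, however $p$ is chosen at each iteration. Besides covering the exceptional cone, this replaces the small parameters of the earlier analyses by a nearly maximal range, at the price of a line search.
2. *Commutative scalings* (Theorem 12(b)). For every $\gamma\in(0,1)$, all three bounds of [SA03] hold with $\kappa$ deleted.
3. *Limits* (Theorem 16). On nonpolyhedral cones, the first result fails for $\delta\ge2\sqrt2$. In large rank it also fails for $\gamma>\sqrt{6/7}\approx0.926$, and it has no analog in the two wider neighborhoods. Failure means that the Newton system is singular or that the direction leaves the neighborhood immediately.

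The first result builds on an idea of Monteiro [Mon98]: a matrix similar to a skew-symmetric one has a symmetric part no larger, in Frobenius norm, than its skew-symmetric part. The associative product $XS$ to which he applies this is not available in the Albert algebra. We use instead the classical box operator $x\,\square\,s$, which acts on the algebra itself. A trace identity then carries the operator inequality back to the algebra with no loss in the constant.

In §2 we collect the algebraic tools and prove this inequality. In §3 we estimate step lengths, derive the iteration bounds, and give the counterexamples.

## 2. Euclidean Jordan algebras

The standard facts recalled here are in [FK94, Chapters II–IV] and [SA03, §2].

Let $\mathcal J$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,z\rangle=\operatorname{tr}(x\circ z)$ and its norm $\|\cdot\|$. The largest absolute eigenvalue of $x$ is $\|x\|_2$. We write $x\succeq0$ for $x\in\mathcal K$ and $x\succ0$ for $x\in\operatorname{Int}\mathcal K$. The operators

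$$L(x)z=x\circ z,\qquad Q_{x,z}=L(x)L(z)+L(z)L(x)-L(x\circ z),\qquad Q_x=Q_{x,x}$$

are self-adjoint. If $p$ is invertible, then $Q_p\mathcal K=\mathcal K$, $Q_p^{-1}=Q_{p^{-1}}$, and

$$Q_{Q_px}=Q_pQ_xQ_p,\qquad \det Q_px=(\det p)^2\det x,\qquad (Q_px)^{-1}=Q_p^{-1}x^{-1},\tag{2}$$

the last for invertible $x$. We call the map $(x,s)\mapsto(Q_px,Q_p^{-1}s)$ a *scaling*. For $x,s\succ0$ there is a $p_0\succ0$ with $Q_{p_0}x=Q_{p_0}^{-1}s$; this is the NT scaling [SA03, §3.1].

### 2.1. Peirce decomposition

A Jordan frame $c_1,\dots,c_r$ determines an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$, with $\mathcal J_{ii}=\mathbb Rc_i$. Writing $\mathcal J_{ji}=\mathcal J_{ij}$, we have

$$\mathcal J_{ij}\circ\mathcal J_{ij}\subseteq\mathcal J_{ii}+\mathcal J_{jj},\qquad \mathcal J_{ij}\circ\mathcal J_{jk}\subseteq\mathcal J_{ik}\quad(i\ne k),\tag{3}$$

and $\mathcal J_{ij}\circ\mathcal J_{kl}=0$ when $\{i,j\}\cap\{k,l\}=\emptyset$.

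An element $z=\sum z_ic_i$ is called *diagonal*. For such $z$, the operators $L(z)$ and $Q_z$ act on $\mathcal J_{ij}$ as the scalars $(z_i+z_j)/2$ and $z_iz_j$. Every element is diagonal in some frame, so $\|x\circ z\|\le\|x\|\,\|z\|$. The operators $L(x)$ and $L(s)$ commute if and only if $x$ and $s$ are diagonal in a common frame [SA03, Theorem 27].

The algebra is an orthogonal direct sum of simple ideals, each invariant under all $L(x)$. In a simple algebra, the spaces $\mathcal J_{ij}$ with $i<j$ have a common dimension $d$, which does not depend on the frame. We put $d=0$ in rank one.

For $s\succ0$ define $w(x,s)=Q_{s^{1/2}}x$. The next lemma is essentially Proposition 21 and Lemma 30 of [SA03].

**Lemma 1.** *Let $s\succ0$. The spectrum of $w(x,s)$ is invariant under scalings, and for all $\nu\in\mathbb R$,*
$$\|w(x,s)-\nu e\|\le\|x\circ s-\nu e\|.$$

*Proof.* By (2), $\det(w(x,s)-\lambda e)=\det s\,\det(x-\lambda s^{-1})$, and the right-hand side is invariant. The elements $w(x,s)$ and $x\circ s$ have the same trace. Also
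$$\|x\circ s\|^2-\|w(x,s)\|^2=\langle x,(L(s)^2-Q_s)x\rangle\ge0,$$
because the eigenvalues of $L(s)^2-Q_s$ are $(s_i-s_j)^2/4$. □

If also $x\succ0$, taking $p=x^{-1/2}$ shows that $w(x,s)$ has the same spectrum as the element $Q_{x^{1/2}}s$ used in [SA03].

### 2.2. The box operator

Define
$$x\,\square\,s=L(x\circ s)+[L(x),L(s)],$$
where the bracket is the commutator. The first term is self-adjoint and the second is skew-adjoint. Expanding the definitions gives $(x\,\square\,s)z=Q_{x,z}s$.

*Example 1.* For symmetric matrices, $(X\,\square\,S)Z=\frac12(XSZ+ZSX)$. Thus $X\,\square\,S$ records the whole product $XS$, whereas $X\circ S$ records only its symmetric part. □

The following property is classical.

**Lemma 2.** *If $p$ is invertible, then $(Q_px)\,\square\,(Q_p^{-1}s)=Q_p(x\,\square\,s)Q_p^{-1}$.*

*Proof.* Polarizing the first identity in (2) gives $Q_{Q_px,Q_pz}=Q_pQ_{x,z}Q_p$. Apply both sides to $Q_p^{-1}s$. □

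We write $\operatorname{Tr}$ for the trace of a linear operator and $\|\cdot\|_{\rm HS}$ for the Hilbert-Schmidt norm.

**Lemma 3.** *In a simple algebra of rank $r$,*
$$\operatorname{Tr}L(z)=\Big(1+\frac{d(r-1)}2\Big)\operatorname{tr}z,\qquad \|L(z)\|_{\rm HS}^2=\Big(1+\frac{d(r-2)}4\Big)\|z\|^2+\frac d4(\operatorname{tr}z)^2 .$$

*Proof.* Let $z_1,\dots,z_r$ be the eigenvalues of $z$. Those of $L(z)$ are the $z_i$, once each, and the $(z_i+z_j)/2$ for $i<j$, $d$ times each. Sum them and their squares, using $\sum_{i<j}(z_i+z_j)^2=(r-2)\sum z_i^2+(\sum z_i)^2$. □

**Proposition 4.** *Let $h,z,v\in\mathcal J$. Suppose that on each simple ideal the operator $T=L(h)+[L(z),L(v)]$ is similar to a skew-adjoint operator. Then*
$$\operatorname{tr}h=0,\qquad \|h\|\le\tfrac12\big(\lambda_{\max}(v)-\lambda_{\min}(v)\big)\|z\|.$$

*Proof.* Traces and squared norms add over the simple ideals, and the eigenvalues of each component of $v$ are eigenvalues of $v$. We may therefore assume that $\mathcal J$ is simple. Put $N=1+d(r-2)/4>0$ and $D=[L(z),L(v)]$.

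The hypothesis gives $\operatorname{Tr}T=0$ and $\operatorname{Tr}T^2\le0$. Since $\operatorname{Tr}D=0$, Lemma 3 gives $\operatorname{tr}h=0$. Since $L(h)$ is self-adjoint and $D$ is skew-adjoint, $\operatorname{Tr}T^2=\|L(h)\|_{\rm HS}^2-\|D\|_{\rm HS}^2$. Hence
$$N\|h\|^2\le\|D\|_{\rm HS}^2 .$$

Choose a frame in which $v$ is diagonal, and let $z'$ be the projection of $z$ onto $\bigoplus_{i<j}\mathcal J_{ij}$. Then $\operatorname{tr}z'=0$ and $D=[L(z'),L(v)]$. The block of $D$ from $\mathcal J_{ij}$ to $\mathcal J_{kl}$ is $(v_i+v_j-v_k-v_l)/2$ times the corresponding block of $L(z')$.

By the multiplication rules (3), that block of $L(z')$ vanishes unless $\{i,j\}$ and $\{k,l\}$ share an index. When they do, the factor has absolute value at most $\frac12(\lambda_{\max}(v)-\lambda_{\min}(v))$. Therefore
$$\|D\|_{\rm HS}^2\le\tfrac14\big(\lambda_{\max}(v)-\lambda_{\min}(v)\big)^2\|L(z')\|_{\rm HS}^2 .$$
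Finally, $\|L(z')\|_{\rm HS}^2=N\|z'\|^2\le N\|z\|^2$ by Lemma 3, and $N$ cancels. □

*Example 2.* We have $N=(n+2)/4$ for real symmetric $n\times n$ matrices, $N=1$ for a Lorentz cone, and $N=3$ for the Albert algebra. The conclusion of Proposition 4 is the same in all cases. □

## 3. Newton's method and scaled directions

Assume that $A:\mathcal J\to\mathbb R^m$ is surjective. Let $(x,y,s)$ be feasible for (1) with $x,s\succ0$, and put $\mu=\langle x,s\rangle/r$ and $w=w(x,s)$. For $\gamma\in(0,1)$, the three neighborhoods consist of the points of this kind that satisfy

$$\mathcal N_F(\gamma):\ \|w-\mu e\|\le\gamma\mu,\qquad \mathcal N_2(\gamma):\ \|w-\mu e\|_2\le\gamma\mu,\qquad \mathcal N_{-\infty}(\gamma):\ \lambda_{\min}(w)\ge(1-\gamma)\mu .$$

Each is contained in the next. Fix $\sigma\in(0,1)$ and put
$$\eta=1-\sigma,\qquad\delta=\eta\sqrt r/\sigma .$$
Then $\sigma=(1+\delta/\sqrt r)^{-1}$ and $\eta=\delta/(\sqrt r+\delta)$.

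For invertible $p$, write $\tilde x=Q_px$, $\Delta\tilde x=Q_p\Delta x$, $\tilde s=Q_p^{-1}s$ and $\Delta\tilde s=Q_p^{-1}\Delta s$. The Newton system is

$$A\Delta x=0,\qquad A^*\Delta y+\Delta s=0,\qquad \Delta\tilde x\circ\tilde s+\tilde x\circ\Delta\tilde s=\sigma\mu e-\tilde x\circ\tilde s.\tag{4}$$

We call $p$ *commutative* if $L(\tilde x)$ and $L(\tilde s)$ commute. The $XS+SX$ direction corresponds to $p=e$.

The first two equations imply $\langle\Delta x,\Delta s\rangle=0$. Taking traces in the third shows that the normalized gap after a step of length $\alpha$ is
$$\mu(\alpha)=(1-\alpha\eta)\mu.\tag{5}$$
The system is square and $A^*$ is injective. So (4) is nonsingular if its homogeneous version forces $\Delta x=\Delta s=0$.

Dividing $c,y,s$ by $\mu$, we assume in the one-step estimates that $\mu=1$. Then $\sigma\le\mu(\alpha)\le1$ for $\alpha\in[0,1]$. We call $\bar\alpha\in[0,1]$ *admissible* for a neighborhood if $(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$ lies in it for all $\alpha\in[0,\bar\alpha]$.

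The analysis is free to use scalings other than the one that defines the direction. By Lemma 1, they do not affect the spectrum of $w$.

**Lemma 5.** *Let $(x'(\alpha),s'(\alpha))$ be the image of $(x+\alpha\Delta x,s+\alpha\Delta s)$ under a fixed composition of scalings, and let $\bar\alpha\le1$. If*
$$\|x'(\alpha)\circ s'(\alpha)-\mu(\alpha)e\|\le\gamma\mu(\alpha)\quad\text{for all }\alpha\in[0,\bar\alpha],$$
*then $\bar\alpha$ is admissible for $\mathcal N_F(\gamma)$.*

*Proof.* As long as $s'(\alpha)\succ0$, Lemma 1 gives the inequality that defines $\mathcal N_F(\gamma)$. The eigenvalues of $w(x'(\alpha),s'(\alpha))$ are then at least $(1-\gamma)\sigma$. Thus $x'(\alpha)\succ0$ and $\det x'(\alpha)\det s'(\alpha)\ge((1-\gamma)\sigma)^r$. By continuity, $s'(\alpha)$ cannot become singular on $[0,\bar\alpha]$. □

### 3.1. Step lengths for arbitrary scalings

Throughout this subsection, $\gamma<8/\sqrt{82}$, the current point is in $\mathcal N_F(\gamma)$, and $p$ is any invertible element. Let $\omega>1$ solve $\omega-1=\gamma\sqrt{\omega^2+1}$, and define

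$$\vartheta=\frac{(\sqrt\omega-1)^2}4,\qquad \delta_0(\gamma)=2\left(\frac14+\frac1{(1+\sqrt{1-\gamma})^2}\right)^{-1/2},\qquad \chi=\frac{\delta^2}{\delta_0(\gamma)^2}.\tag{6}$$

The function $(\omega-1)/\sqrt{\omega^2+1}$ is increasing and equals $8/\sqrt{82}$ at $\omega=9$. Hence $\omega<9$ and $\vartheta<1$. Since $\sqrt{1-\gamma}>1/3$, we have $\delta_0(\gamma)>16/\sqrt{52}>2.2$. Also $\delta_0(\gamma)\to2\sqrt2$ as $\gamma\to0$.

We work in the NT scaling, and put
$$v=Q_{p_0}x=Q_{p_0}^{-1}s,\qquad d_x=Q_{p_0}\Delta x,\qquad d_s=Q_{p_0}^{-1}\Delta s,\qquad u=v^2-e.$$
The spectrum of $v^2$ is that of $w$. So $\|u\|\le\gamma$, $\operatorname{tr}u=0$ and $\|v\|^2=r$. Let
$$\theta=\tfrac14\big(\lambda_{\max}(v)-\lambda_{\min}(v)\big)^2 .$$

**Lemma 6.** *We have $\theta\le\vartheta\,\lambda_{\min}(v)^2$ and $\theta\le\gamma^2/\delta_0(\gamma)^2$.*

*Proof.* Write the extreme eigenvalues of $v^2$ as $1-a_-$ and $1+a_+$. Then $a_\pm\ge0$ and $a_-^2+a_+^2\le\gamma^2$. By the Cauchy-Schwarz inequality, $\omega a_-+a_+\le\omega-1$, that is, $1+a_+\le\omega(1-a_-)$. This proves the first claim. For the second,
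$$\sqrt{1+a_+}-\sqrt{1-a_-}\le\frac{a_+}2+\frac{a_-}{1+\sqrt{1-\gamma}}\le\frac{2\gamma}{\delta_0(\gamma)}.\qquad\square$$

**Lemma 7.** *The system (4) is nonsingular. Define $z$ by $v\circ(d_x+d_s)=\sigma z-\eta v^2$. Then*
$$\|d_x+d_s\|^2=\sigma^2\big(\|L(v)^{-1}z\|^2+\delta^2\big),\tag{7}$$
$$\|u+z\|^2\le\chi\gamma^2+\vartheta\|z\|^2.\tag{8}$$

*Proof.* Multiply the right-hand side of (4) by $\ell\in\{0,1\}$, so that $\ell=0$ gives the homogeneous system. Given a solution, consider
$$\tilde T=\Delta\tilde x\,\square\,\tilde s+\tilde x\,\square\,\Delta\tilde s+\ell(\tilde x\,\square\,\tilde s-\sigma I).$$
Its self-adjoint part is $L$ applied to the residual of the third equation, which is zero. Thus $\tilde T$ is skew-adjoint.

By Lemma 2, conjugating $\tilde T$ by $Q_{p_0}Q_p^{-1}$ gives
$$d_x\,\square\,v+v\,\square\,d_s+\ell(v\,\square\,v-\sigma I)=L(h)+[L(d_x-d_s),L(v)],$$
where $h=v\circ(d_x+d_s)-\ell(\sigma e-v^2)$. All these operators preserve the simple ideals, so Proposition 4 applies. Since $\langle d_x,d_s\rangle=0$, it yields
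$$\operatorname{tr}h=0,\qquad\|h\|^2\le\theta\|d_x-d_s\|^2=\theta\|d_x+d_s\|^2.\tag{9}$$

Let $\ell=0$. Then $d_x+d_s=L(v)^{-1}h$, so (9) and Lemma 6 give $\|h\|^2\le\vartheta\|h\|^2$. Hence $h=0$ and $d_x+d_s=0$. By orthogonality $d_x=d_s=0$, which proves nonsingularity.

Let $\ell=1$. Then $h=\sigma(u+z)$, so $\operatorname{tr}z=0$. Moreover
$$d_x+d_s=\sigma L(v)^{-1}z-\eta v .$$
The two terms are orthogonal, because $\langle L(v)^{-1}z,v\rangle=\langle z,e\rangle=0$. Since $\eta^2r=\sigma^2\delta^2$, this proves (7). Substituting (7) in (9) and applying Lemma 6 gives (8). □

**Lemma 8.** *Suppose that $\delta<\delta_0(\gamma)$, and put*
$$C=\frac{\delta^2}2+\frac{2\gamma^2}{(1-\gamma)(1-\sqrt\vartheta)^2},\qquad \alpha_*=\min\Big\{1-\vartheta,\ \frac{\gamma(1-\chi)}{2C}\Big\}.$$
*Then $\alpha_*$ is admissible for $\mathcal N_F(\gamma)$. If $\gamma=\delta=1/4$, then the full step $1$ is admissible.*

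*Proof.* We have $\chi<1$. By (8), $\|z\|-\gamma\le\|u+z\|\le\gamma+\sqrt\vartheta\|z\|$, so $\|z\|\le2\gamma/(1-\sqrt\vartheta)$. Orthogonality and (7) give
$$\|d_x\circ d_s\|\le\frac12\|d_x+d_s\|^2\le\frac{\sigma^2}2\Big(\frac{\|z\|^2}{1-\gamma}+\delta^2\Big)\le\sigma^2C.\tag{10}$$

For $\alpha\in[0,1]$ put $t=\alpha\sigma/\mu(\alpha)$, so that $t\le\alpha$. We have
$$(v+\alpha d_x)\circ(v+\alpha d_s)=\mu(\alpha)v^2+\alpha\sigma z+\alpha^2d_x\circ d_s .$$
Since $\alpha^2/\mu(\alpha)\le t^2/\sigma^2$, it follows that
$$\frac{\|(v+\alpha d_x)\circ(v+\alpha d_s)-\mu(\alpha)e\|}{\mu(\alpha)}\le\|u+tz\|+\frac{t^2}{\sigma^2}\|d_x\circ d_s\|.\tag{11}$$

For $t\le1-\vartheta$, inequality (8) gives
$$\begin{aligned}\|u+tz\|^2&=(1-t)\|u\|^2+t\|u+z\|^2-t(1-t)\|z\|^2\\&\le\gamma^2\big(1-t(1-\chi)\big)-t(1-t-\vartheta)\|z\|^2\le\gamma^2\big(1-t(1-\chi)\big).\end{aligned}$$
So for $\alpha\le\alpha_*$ the right-hand side of (11) is at most $\gamma-t\gamma(1-\chi)/2+Ct^2\le\gamma$. Lemma 5 now applies.

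If $\gamma=\delta=1/4$, then $\omega\le1.44$, $\sqrt\vartheta\le0.1$ and $\gamma\sqrt\chi\le0.03$. By (8), $\|u+z\|\le0.03+0.1\|z\|$. Hence $\|z\|\le0.32$ and $\|u+z\|\le0.062$, and the middle bound in (10) is at most $0.1\sigma^2$. For every $t\in[0,1]$, the right-hand side of (11) is then at most $(1-t)/4+0.062t+0.1t^2\le1/4$. □

### 3.2. Step lengths for commutative scalings

Now let $\gamma\in(0,1)$ be arbitrary, let the current point be in $\mathcal N_{-\infty}(\gamma)$, and let $p$ be commutative. Choose a frame in which $\tilde x=\sum\xi_ic_i$ and $\tilde s=\sum\zeta_ic_i$.

We apply the further scaling by $\tilde s^{1/2}$. It sends $(\tilde x,\tilde s)$ to $(w,e)$, where from now on $w=\sum w_ic_i$ with $w_i=\xi_i\zeta_i$. In this subsection
$$d_x=Q_{\tilde s^{1/2}}\Delta\tilde x,\qquad d_s=Q_{\tilde s^{1/2}}^{-1}\Delta\tilde s .$$

For diagonal $g$, let $\Lambda(g)$ be the operator that acts on $\mathcal J_{ij}$ as the scalar
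$$\frac{\zeta_jg_i+\zeta_ig_j}{\zeta_i+\zeta_j}.$$
This is a convex combination of $g_i$ and $g_j$. So $\Lambda$ is linear in $g$, $\Lambda(e)=I$, and, in the order of self-adjoint operators,
$$0\preceq\Lambda(g)\preceq2L(g)\quad\text{whenever }g\succeq0.\tag{12}$$
These properties do not depend on the sizes of the $\zeta_i$. This is why no condition number will appear.

**Lemma 9.** *The system (4) is nonsingular, and its third equation is*
$$d_x+\Lambda(w)d_s=\sigma e-w.\tag{13}$$
*With $R=\sum_i(\sigma-w_i)^2/w_i$ we have*
$$\langle d_x,\Lambda(w)^{-1}d_x\rangle+\langle d_s,\Lambda(w)d_s\rangle=R,\qquad \|d_s\|^2\le\frac R{1-\gamma},\qquad R\le\frac r{1-\gamma}.$$
*In $\mathcal N_F(\gamma)$ we also have $R\le(\gamma^2+\delta^2)/(1-\gamma)$.*

*Proof.* The $\mathcal J_{ij}$ component of the left-hand side of the third equation in (4) is
$$\frac{\zeta_i+\zeta_j}{2\sqrt{\zeta_i\zeta_j}}\,(d_x)_{ij}+\frac{(\xi_i+\xi_j)\sqrt{\zeta_i\zeta_j}}2\,(d_s)_{ij}.$$
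Divide by the first coefficient. It equals one for $i=j$, and the right-hand side vanishes for $i\ne j$, so we obtain (13). In the homogeneous system, orthogonality gives $\langle d_s,\Lambda(w)d_s\rangle=0$, whence $d_s=d_x=0$.

The remaining estimates follow [SA03, Lemmas 34 and 35]. Apply $\Lambda(w)^{-1/2}$ to (13) and take squared norms to get the identity for $R$. The bound on $d_s$ follows from $\Lambda(w)\succeq(1-\gamma)I$. Since $\sum w_i=r$,
$$R\le r\Big(\frac{\sigma^2}{1-\gamma}-2\sigma+1\Big)=r\Big(\eta^2+\frac{\sigma^2\gamma}{1-\gamma}\Big)\le\frac r{1-\gamma}.$$
In $\mathcal N_F(\gamma)$, use $\|\sigma e-w\|^2=\|w-e\|^2+\eta^2r\le\gamma^2+\delta^2$. □

The next lemma shows that the first-order term $\Lambda(g)z$ can move $g$ out of the cone only by a second-order amount.

**Lemma 10.** *Let $g\succeq0$ be diagonal and let $z\in\mathcal J$. There is an $n\succeq0$ such that*
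$$g+\Lambda(g)z\succeq-n,\qquad\operatorname{tr}n\le\tfrac12\langle z,\Lambda(g)z\rangle .$$

*Proof.* Let $n$ be the negative part of $g+\Lambda(g)z$. Let $f$ be the sum of the spectral idempotents that belong to its negative eigenvalues, so that $f^2=f$. By (12),
$$\langle f,\Lambda(g)f\rangle\le2\langle f,g\circ f\rangle=2\langle f,g\rangle .$$
With $M=\langle z,\Lambda(g)z\rangle$, the Cauchy-Schwarz inequality for the form $\Lambda(g)$ gives
$$\operatorname{tr}n=-\langle f,g\rangle-\langle f,\Lambda(g)z\rangle\le-\langle f,g\rangle+\sqrt{2\langle f,g\rangle M}\le M/2.\qquad\square$$

**Lemma 11.** *If the current point is in $\mathcal N_{-\infty}(\gamma)$, $\mathcal N_2(\gamma)$ or $\mathcal N_F(\gamma)$, then respectively*
$$\alpha_{-\infty}=\frac{\sigma\gamma(1-\gamma)}{3r},\qquad \alpha_2=\frac{\sigma\gamma(1-\gamma)^2}{3r},\qquad \alpha_F=\min\Big\{\frac12,\ \frac{\gamma(1-\gamma)^2}{3(1+\delta)(\gamma^2+\delta^2)}\Big\}$$
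*is admissible for that neighborhood.*

*Proof.* We begin with the two wide neighborhoods. Let $\alpha\le\alpha_{-\infty}$. Lemma 9 gives $\|d_s\|\le\sqrt r/(1-\gamma)$, so $\alpha\le1/2$ and $\alpha\|d_s\|\le1/2$. Thus $q=(e+\alpha d_s)^{1/2}\succ0$ is defined. We must bound the eigenvalues of $w(\alpha)=Q_q(w+\alpha d_x)$.

For a real number $\tau$, put
$$g=w-\tau e,\qquad\nu=\tau+\alpha(\sigma-\tau)=\tau\mu(\alpha)+\alpha\sigma(1-\tau).$$
By (13),
$$w+\alpha d_x=(\nu e-\alpha\tau d_s)+E,\qquad E=(1-\alpha)g-\alpha\Lambda(g)d_s .$$
The first summand and $q$ lie in the associative subalgebra generated by $e$ and $d_s$. On that subalgebra $Q_q$ is multiplication by $e+\alpha d_s$. Hence
$$w(\alpha)=\nu e+\alpha^2(\sigma-\tau)d_s-\alpha^2\tau d_s^2+Q_qE.\tag{14}$$

Suppose that $\pm g\succeq0$ for one choice of sign, and let $M=|\langle d_s,\Lambda(g)d_s\rangle|$. Apply Lemma 10 to $\pm g$ and $z=-\alpha d_s/(1-\alpha)$, and multiply by $1-\alpha$. This gives $\pm E\succeq-n$, where $n\succeq0$ and
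$$\operatorname{tr}n\le\frac{\alpha^2M}{2(1-\alpha)}\le\alpha^2M .$$
Since $Q_qn\succeq0$ and $\operatorname{tr}Q_qn=\langle q^2,n\rangle\le\frac32\operatorname{tr}n$, we conclude that
$$\pm Q_qE\succeq-\tfrac32\alpha^2Me.\tag{15}$$

Take $\tau=1-\gamma$. Then $g\succeq0$ and $M+\tau\|d_s\|^2=\langle d_s,\Lambda(w)d_s\rangle\le R$. By (14) and (15),
$$\lambda_{\min}(w(\alpha))-(1-\gamma)\mu(\alpha)\ge\alpha\sigma\gamma-\alpha^2\big(\|d_s\|+\tfrac32R\big)\ge\alpha\sigma\gamma-\frac{3r\alpha^2}{1-\gamma}\ge0 .$$
In particular $w+\alpha d_x\succ0$. This proves the claim for $\mathcal N_{-\infty}(\gamma)$.

In $\mathcal N_2(\gamma)$, take also $\tau=1+\gamma$. Then $0\preceq-g\preceq2\gamma e$, so $M\le2\gamma\|d_s\|^2$. For $\alpha\le\alpha_2$,
$$\lambda_{\max}(w(\alpha))-(1+\gamma)\mu(\alpha)\le-\alpha\sigma\gamma+\alpha^2\big(2\|d_s\|+3\gamma\|d_s\|^2\big)\le-\alpha\sigma\gamma+\frac{3r\alpha^2}{(1-\gamma)^2}\le0 .$$

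Finally, consider $\mathcal N_F(\gamma)$ and $\alpha\le\alpha_F$. By (13),
$$(w+\alpha d_x)\circ(e+\alpha d_s)-\mu(\alpha)e=(1-\alpha)(w-e)+\alpha h+\alpha^2d_x\circ d_s,$$
where $h=(L(w)-\Lambda(w))d_s$. The operator $L(w)-\Lambda(w)$ vanishes on diagonal elements, and on $\mathcal J_{ij}$ it has norm at most $|w_i-w_j|/2\le\gamma$. So $h$ is orthogonal to $w-e$, and $\|h\|\le\gamma\|d_s\|$. Also $\|d_x\|^2\le2R$, by Lemma 9 and $\Lambda(w)\preceq2I$. Since $\alpha\le1/2$, the norm of the displayed element is at most
$$\gamma\sqrt{(1-\alpha)^2+\alpha^2\|d_s\|^2}+\alpha^2\|d_x\|\|d_s\|\le\gamma(1-\alpha)+\frac{3\alpha^2R}{1-\gamma}.$$
Using $R\le(\gamma^2+\delta^2)/(1-\gamma)$ and $\sigma\ge1/(1+\delta)$, we see that this is at most $\gamma(1-\alpha)+\alpha\sigma\gamma=\gamma\mu(\alpha)$. Apply Lemma 5. □

### 3.3. The path-following algorithm

The algorithm is that of [SA03, §3.2], with the scaling left unrestricted.

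1. Fix $\epsilon,\sigma,\gamma\in(0,1)$, one of the three neighborhoods, and a starting point in it, with normalized gap $\mu_0$.
2. While $\mu>\epsilon\mu_0$:
   - (a) choose an invertible $p$ and solve (4);
   - (b) take the largest admissible step in $[0,1]$.

The upper bounds below also hold for any longer step that ends in the neighborhood, and so they cover the step rule of [SA03].

The *short-step* algorithm uses $\mathcal N_F(\gamma)$ with $\delta$ fixed. The *semi-long-step* and *long-step* algorithms use $\mathcal N_2(\gamma)$ and $\mathcal N_{-\infty}(\gamma)$, respectively, with $\sigma$ fixed.

**Theorem 12.** *Let $\mathcal K$ be any symmetric cone of rank $r$.*

*(a) Let $\gamma<8/\sqrt{82}$ and $0<\delta<\delta_0(\gamma)$, with $\delta_0$ as in (6). For every choice of invertible scalings, the short-step algorithm is well defined and stops after at most*
$$\Big\lceil\frac{\sqrt r+\delta}{\delta\,\alpha_*}\log\epsilon^{-1}\Big\rceil=O(\sqrt r\log\epsilon^{-1})$$
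*iterations. The constant $\alpha_*>0$ of Lemma 8 depends only on $\gamma$ and $\delta$.*

*(b) Let $\gamma,\sigma\in(0,1)$. For every choice of commutative scalings, the short-, semi-long- and long-step algorithms are well defined and stop after at most*
$$\Big\lceil\frac{\sqrt r+\delta}{\delta\,\alpha_F}\log\epsilon^{-1}\Big\rceil,\qquad \Big\lceil\frac{3r\log\epsilon^{-1}}{\sigma(1-\sigma)\gamma(1-\gamma)^2}\Big\rceil,\qquad \Big\lceil\frac{3r\log\epsilon^{-1}}{\sigma(1-\sigma)\gamma(1-\gamma)}\Big\rceil$$
*iterations, respectively. The constant $\alpha_F>0$ of Lemma 11 depends only on $\gamma$ and $\delta$.*

*Proof.* The directions exist and are unique by Lemmas 7 and 9. If every step has length at least $\bar\alpha$, then (5) gives $\mu_k\le\exp(-k\bar\alpha\eta)\mu_0$ after $k$ iterations. Insert the values of $\bar\alpha$ from Lemmas 8 and 11, and use $\eta=1-\sigma=\delta/(\sqrt r+\delta)$. □

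The first corollary answers the question in [SA03, §4]. No representation of $\mathcal J$ in an associative algebra has been used.

**Corollary 13.** *Over every symmetric cone, the short-step algorithm with the $XS+SX$ direction takes $O(\sqrt r\log\epsilon^{-1})$ iterations in each of the following cases:*

- *$\gamma<8/\sqrt{82}$ and $\delta\in(0,2.2]$ are fixed;*
- *$r\ge4$, $\gamma<8/\sqrt{82}$ is fixed, and $\sigma=1-\delta'/\sqrt r$ with fixed $\delta'\in(0,1)$, as in [SA03];*
- *$\gamma=\delta=1/4$, and full Newton steps are taken with no line search.*

*The same holds for every other direction of the Monteiro-Zhang family.*

*Proof.* The first case follows from $\delta_0(\gamma)>2.2$. In the second, $\delta=\delta'/\sigma\in[\delta',2]$, and $\alpha_*$ is nonincreasing in $\delta$. The third follows from the last assertion of Lemma 8 and (5). □

**Corollary 14.** *For fixed $\gamma,\sigma\in(0,1)$, the long-step algorithm with the $XS$ or $SX$ direction takes $O(r\log\epsilon^{-1})$ iterations over every symmetric cone.*

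*Proof.* These directions have $\tilde s=e$ or $\tilde x=e$, so they are commutative. □

### 3.4. Limits of arbitrary scalings

We now show that the restrictions in Theorem 12(a) cannot be relaxed much.

Suppose that $\mathcal K$ is not polyhedral. Then there is a frame with $\mathcal J_{12}\ne0$. Choose $f\in\mathcal J_{12}$ with $\|f\|^2=2$, so that $f^2=c_1+c_2$ [FK94, Chapter IV]. The frame and $f$ span a subalgebra isomorphic to the direct sum of $\mathbb R^{r-2}$ and the real symmetric $2\times2$ matrices. The element $f$ corresponds to $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Our examples lie in this subalgebra.

**Lemma 15.** *Let $w\succ0$ be diagonal, with $\operatorname{tr}w=r$ and $w_1>w_2$, and let $v=w^{1/2}$. For $\ell\in\{0,1\}$ and $t>0$ put*
$$g=L(v)^{-1}\big(\ell(\sigma e-w)+t(c_1-c_2)\big),$$
*and assume that*
$$8t^2<(v_1-v_2)^2\|g\|^2.\tag{16}$$
*Then there are a problem (1) with $m=1$ for which $(v,0,v)$ is feasible, and a $p\succ0$, with the following properties.*

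- *(i) If $\ell=0$, the system (4) at $(v,0,v)$ is singular.*
- *(ii) If $\ell=1$, $w_1=1+a$, $w_2=1-a$ and $t>\sigma a$, then (4) has a solution such that, for all small $\alpha>0$, the element $w(v+\alpha\Delta x,v+\alpha\Delta s)$ has one eigenvalue above $(1+a)\mu(\alpha)$ and one below $(1-a)\mu(\alpha)$.*

*Proof.* Put $\beta=\|g\|/\sqrt8$, $\Delta x=g/2+\beta f$ and $\Delta s=g/2-\beta f$. These two elements are nonzero and orthogonal. Take $Ax=\langle\Delta s,x\rangle$, $b=Av$, $c=v$ and $\Delta y=-1$. Then the first two equations of (4) hold.

Let $\varphi=\beta(v_1-v_2)$, so that $\varphi>t$ by (16). In the matrix block, denoted by capital letters,
$$Z=\Delta X\,V+V\Delta S-\ell(\sigma I-V^2)=\begin{pmatrix}t&-\varphi\\ \varphi&-t\end{pmatrix}.$$
The matrix $H=\left(\begin{smallmatrix}\varphi&-t\\-t&\varphi\end{smallmatrix}\right)$ is positive definite, and $HZ$ is skew-symmetric. So $PZP^{-1}=P^{-1}(HZ)P^{-1}$ is skew-symmetric for $P=H^{1/2}$.

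Let $p$ equal $P$ in the block and $1$ in the other coordinates. Consider the third equation of (4), with its right-hand side multiplied by $\ell$. In the block, its residual is the symmetric part of $PZP^{-1}$, which is zero. In the other coordinates it holds by the definition of $g$. This proves (i).

For (ii), the two eigenvalues in question are those of
$$(V+\alpha\Delta X)(V+\alpha\Delta S)=V^2+\alpha(\sigma I-V^2+Z)+O(\alpha^2).$$
Since $w_1\ne w_2$, first-order perturbation theory shows that they equal
$$\mu(\alpha)\pm\big(a\mu(\alpha)+\alpha(t-\sigma a)\big)+O(\alpha^2).\qquad\square$$

**Theorem 16.** *Let $\mathcal K$ be a nonpolyhedral symmetric cone of rank $r$, and let $\gamma,\sigma\in(0,1)$. In each case below there are a problem (1) and a point of the indicated neighborhood at which the $XS+SX$ system is singular or its largest admissible step is zero:*

- *(a) $\mathcal N_F(\gamma)$, if $\delta\ge2\sqrt2$;*
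- *(b) $\mathcal N_2(\gamma)$ and $\mathcal N_{-\infty}(\gamma)$, if $r\ge3+32/\gamma^2$;*
- *(c) $\mathcal N_F(\gamma)$, if $\gamma>\sqrt{6/7}$ and $r$ is sufficiently large in terms of $\gamma$.*

*Proof.* It suffices to give examples for some $p$. Replacing $A$, $c$, $x$, $s$ by $AQ_p^{-1}$, $Q_p^{-1}c$, $Q_px$, $Q_p^{-1}s$ then gives examples for $p=e$. We use Lemma 15. Note that if $w_1=1+a$ and $w_2=1-a$ with $0<a<1$, then
$$(v_1-v_2)^2=2-2\sqrt{1-a^2}>a^2 .$$

(a) Take $\ell=1$, $a=\gamma/\sqrt2$ and $w=e+a(c_1-c_2)$. Then
$$g=(t-\sigma a)L(v)^{-1}(c_1-c_2)-\eta v .$$
The two terms are orthogonal, so $\|g\|^2\ge\eta^2r=\sigma^2\delta^2\ge8\sigma^2$ for every $t$. Thus (16) holds for $t$ slightly larger than $\sigma a$. By Lemma 15(ii), the direction leaves $\mathcal N_F(\gamma)$ immediately.

(b) Take $\ell=1$ and $a=t=\gamma$. Let $w$ have $\lfloor r/2\rfloor$ consecutive pairs of eigenvalues $1+\gamma,1-\gamma$, followed by $1$ if $r$ is odd. This point lies in both neighborhoods. Each index $i\ge3$ with $w_i=1+\gamma$ contributes $(1+\gamma-\sigma)^2/(1+\gamma)\ge\gamma^2/2$ to $\|g\|^2$. There are at least $16/\gamma^2$ such indices, so $\|g\|^2\ge8$ and (16) holds. By Lemma 15(ii), the direction leaves both neighborhoods immediately.

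(c) Take $\ell=0$ and $t=1$, so that $\|g\|^2=1/w_1+1/w_2$. With $U=v_1/v_2+v_2/v_1$, condition (16) reads $U(U-2)>8$. This is equivalent to $w_1/w_2>\rho$, where $\rho=7+4\sqrt3$. Note that $(\rho-1)^2/(\rho^2+1)=6/7$.

Choose $\gamma'\in(\sqrt{6/7},\gamma)$ and put $(a_-,a_+)=\gamma'(\rho,1)/\sqrt{\rho^2+1}$. Let
$$w_1=1+a_+,\qquad w_2=1-a_-,\qquad w_i=1+\frac{a_--a_+}{r-2}\quad(i\ge3).$$
Then $\rho a_-+a_+>\rho-1$, which says that $w_1/w_2>\rho$. For large $r$,
$$\|w-e\|^2=\gamma'^2+\frac{(a_--a_+)^2}{r-2}\le\gamma^2 .$$
Lemma 15(i) completes the proof. □

Singular $XS+SX$ systems were exhibited earlier by Todd, Toh and Tütüncü [TTT98], and nonsingularity near the central path of a semidefinite program was proved by Monteiro and Zanjácomo [MZa97]. Part (c) locates such an example relative to the radius in Theorem 12(a).

## 4. Conclusion

For $\gamma<8/\sqrt{82}$ and $\delta<\delta_0(\gamma)$, the short-step bound of [SA03] needs neither commutativity nor a condition number, on any symmetric cone. For commutative scalings, the condition number can be deleted from all three bounds.

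Theorems 12(a) and 16(a) together give an exact threshold. On a nonpolyhedral cone, there is a radius for which the short-step algorithm succeeds on all problems, from all points of the neighborhood and with all scalings, if and only if $\delta<2\sqrt2$.

Some questions remain. We have not determined the exact threshold for $\delta$ at a fixed radius $\gamma<8/\sqrt{82}$; it lies between $\delta_0(\gamma)$ and $2\sqrt2$. The supremum of the radii that work in all ranks lies between $8/\sqrt{82}$ and $\sqrt{6/7}$. Finally, Theorem 16(a) and (b) concern steps that stay in the neighborhood along their whole length, and they do not exclude a step that leaves it and re-enters.
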